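\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{Lem}{Lemma}
\newtheorem{Pro}{Proposition}
\newtheorem{Th}{Theorem}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}

\def\X{{\bf X}}
\def\x{{\bf x}}
\def\W{{\bf W}}
\def\E{{\mathrm{E}}}
\def\PN{{\mathbb P}_N}
\def\calN{{\mathcal N}}
\def\ba{{\boldsymbol\alpha}}
\def\bb{{\boldsymbol\beta}}
\def\bc{{\boldsymbol c}}
\def\bu{{\boldsymbol u}}
\def\bth{{\boldsymbol\theta}}
\def\bet{{\boldsymbol\eta}}
\def\bSigma{{\boldsymbol\Sigma}}
\def\trans{^{\rm T}}
\def\wh{\widehat}
\def\wt{\widetilde}
\newcommand{\convd}{\xrightarrow{d}}
\newcommand{\convp}{\xrightarrow{p}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
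\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{One Triangle Inequality: A Simpler Proof of Efficiency Dominance for Shrinkage with External Control Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
External controls can sharpen the analysis of a randomized trial, but they introduce bias when the shift between the two populations is modeled incorrectly. \citet{Shan2026} address this with an adaptive shrinkage estimator. Their main theorem states that it is asymptotically normal, has a consistently estimable variance, and is at least as efficient as the trial-only estimator, whether or not the shift model is correct. The existing argument tracks the stochastic rate of a random weight separately under correct and incorrect specification. We give a proof with no probabilistic case distinction. The denominator of the weight is a power of a norm, and the triangle inequality shows that the weight is asymptotically proportional to an explicit sequence of numbers, whatever the bias. One application of Slutsky's theorem then gives the full result. The same inequality applies to biases that vary with the sample size and determines exactly when the normal approximation remains valid.
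\end{abstract}

\section{Introduction}

A randomized controlled trial (RCT) identifies a treatment effect by design, but its sample is often too small to estimate the effect precisely. Untreated subjects from other sources, known as external controls (ECs), offer additional information \citep{Pocock1976}. When the two sources share the same conditional mean of the untreated outcome, this information can be used efficiently \citep{Li2023}.

When they do not, the difference must be accounted for. \citet{Shan2026} model the shifts in the covariate and outcome distributions and construct an EC-augmented estimator. Since the shift models may be wrong, they shrink it toward a trial-only estimator, with a weight that decays in the fourth power of the discrepancy between the two. Their main result, Theorem~3 with its Corollary~1, guarantees valid inference and efficiency dominance under any fixed misspecification.

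The simplest argument we know for this result is the derivation in their Section~5, completed by Slutsky's theorem. It is not long, but it runs on two tracks. If the augmented estimator is consistent, an upper bound on the discrepancy gives the rate at which the damping factor tends to one. If it is inconsistent, a lower bound gives the rate at which the factor tends to zero. Both rates are obtained with population variances and must be carried over to the estimated weight. Local misspecification takes a third calculation.

We replace these calculations by one inequality. Rather than seek the limit of the random weight, we divide it by its damping factor evaluated without sampling noise. The ratio has the same limit for every value of the bias, because a small perturbation of a vector that stays away from the origin makes a small relative change in its norm, however long the vector is.

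Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We prove the theorem and its corollary for the original estimator and the whole range of its tuning parameter, using only the triangle inequality and the continuous mapping and Slutsky theorems. The entire argument is in Sections~\ref{sec:norm} and~\ref{sec:main}.
\item We work with the estimated weight from the start, and we need neither a lower bound on the random discrepancy nor separate stochastic arguments for the two regimes.
\item As a by-product, we find the exact range of drifting biases for which the usual inference is valid (Appendix~\ref{app:local}).
\end{itemize}

\section{Preliminary}\label{sec:prelim}

We observe $N$ subjects, with $R=1$ for those in the RCT and $R=0$ for the ECs. Let $Y_t$ be the potential outcome under treatment $t\in\{0,1\}$. We fix an arm $t$, suppress it from the notation, and write $\tau=\E(Y_t\mid R=1)$. The main argument applies equally when $\tau$ is the average treatment effect.

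Let $\wt\tau$ be a trial-only estimator and $\wh\tau$ an EC-augmented estimator with probability limit $\tau^*$. Denote the bias, the observed discrepancy and the sampling noise by
\[
b=\tau^*-\tau,\qquad D=\wh\tau-\wt\tau,\qquad
\W_N=\sqrt N\,(\wt\tau-\tau,\ \wh\tau-\tau^*)\trans .
\]

\begin{assumption}\label{ass:main}
(i) $\W_N\convd\calN({\bf 0},\bSigma)$, where $s^2:=\Sigma_{11}-2\Sigma_{12}+\Sigma_{22}>0$;
(ii) an estimator $\wh\bSigma\convp\bSigma$ is given.
\end{assumption}

Theorem~3 of \citet{Shan2026} assumes both convergences and that $\bSigma$ is positive definite, so its hypotheses imply Assumption~\ref{ass:main}. Nothing else about the two estimators is needed. For completeness, Appendix~\ref{app:aug} recalls the augmented estimator and derives its expansion.

For $\bc(\lambda)=(1-\lambda,\lambda)\trans$, expanding the quadratic form gives
\begin{equation}\label{eq:quad}
\bc(\lambda)\trans\bSigma\,\bc(\lambda)=\Sigma_{11}+s^2\lambda(\lambda-2\lambda^*),
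\qquad \lambda^*=\frac{\Sigma_{11}-\Sigma_{12}}{s^2},
\end{equation}
so $\lambda^*$ is the weight that minimizes the asymptotic variance. Let $\wh s$ and $\wh\lambda^*$ be computed from $\wh\bSigma$ in the same way. By continuity, $\wh s\convp s>0$ and $\wh\lambda^*\convp\lambda^*$. With $\wh V=\wh s^{\,2}/N$ the estimated variance of $D$, and a fixed $\gamma\in(0,3/2)$, the shrinkage estimator of \citet{Shan2026} is
\begin{equation}\label{eq:est}
\wh\tau^{(s)}=\wt\tau+\wh\lambda_N D,\qquad
\wh\lambda_N=\frac{\wh\lambda^*\,\wh V^2}{\wh V^2+N^{-\gamma}D^4}
=\frac{\wh\lambda^*\,\wh s^{\,4}}{\wh s^{\,4}+N^{2-\gamma}D^4}.
\end{equation}
It may be defined arbitrarily on the event $\wh s^{\,2}\le0$, whose probability tends to zero.

\section{Exploitation of the Norm in the Shrinkage Weight}\label{sec:norm}

Without sampling noise, the factor multiplying $\wh\lambda^*$ in \eqref{eq:est} would be the number
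\[
d_N=\frac{s^4}{s^4+N^{2-\gamma}b^4}\in(0,1].
\]
The next lemma says that the noise has a negligible relative effect, for any bias.

\begin{Lem}\label{lem:ratio}
Under Assumption~\ref{ass:main}, $\wh\lambda_N/d_N\convp\lambda^*$.
\end{Lem}

\begin{proof}
Let $\|(x,y)\|=(x^4+y^4)^{1/4}$, and put $\bu=(s,\,N^{1/2-\gamma/4}b)$ and $\wh\bu=(\wh s,\,N^{1/2-\gamma/4}D)$. Since $\sqrt N(D-b)=(-1,1)\W_N=O_p(1)$ and $\gamma>0$, we have $\wh\bu-\bu\convp{\bf 0}$. As $\|\bu\|\ge s$, the triangle inequality gives
\[
\left|\frac{\|\wh\bu\|}{\|\bu\|}-1\right|\le\frac{\|\wh\bu-\bu\|}{s}\convp0,
\qquad\text{and hence}\qquad
\frac{\wh\lambda_N}{d_N}=\wh\lambda^*\left(\frac{\wh s}{s}\cdot\frac{\|\bu\|}{\|\wh\bu\|}\right)^{4}\convp\lambda^*.\qedhere
\]
\end{proof}

\section{Consistency and Efficiency Dominance of the Shrinkage Estimator}\label{sec:main}

Lemma~\ref{lem:ratio} controls a ratio, so it remains informative after the weight is multiplied by the possibly divergent quantity $\sqrt N b$. This is all that the main theorem requires.

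\begin{Th}[\citealp{Shan2026}, Theorem~3]\label{thm:main}
Let Assumption~\ref{ass:main} hold, and set $\lambda^\dagger=\lambda^*\mathbf 1(b=0)$ and $v=\bc(\lambda^\dagger)\trans\bSigma\,\bc(\lambda^\dagger)$. Then
\[
\wh\lambda_N\convp\lambda^\dagger,\qquad
\sqrt N(\wh\tau^{(s)}-\tau)\convd\calN(0,v),\qquad
\wh v:=\bc(\wh\lambda_N)\trans\wh\bSigma\,\bc(\wh\lambda_N)\convp v.
\]
\end{Th}

\begin{proof}
Because $2-\gamma>1/2$, the numbers $d_N$ satisfy $d_N\to\mathbf 1(b=0)$ and $\sqrt N b\,d_N\to0$. Multiplying each limit by that of Lemma~\ref{lem:ratio} yields $\wh\lambda_N\convp\lambda^\dagger$ and $\sqrt N b\,\wh\lambda_N\convp0$. Now $\wh v\convp v$ by continuity, and the normal limit follows from Slutsky's theorem applied to the identity
\begin{equation}\label{eq:id}
\sqrt N(\wh\tau^{(s)}-\tau)=\bc(\wh\lambda_N)\trans\W_N+\sqrt N b\,\wh\lambda_N.\qedhere
\end{equation}
\end{proof}

Each restriction on the tuning parameter is used once. The condition $\gamma>0$ removes the noise from the weight, and $\gamma<3/2$ removes the bias from the estimator. Efficiency dominance can now be read from \eqref{eq:quad}.

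\begin{Cor}[\citealp{Shan2026}, Corollary~1]\label{cor:dom}
Under Assumption~\ref{ass:main}, whichever working models produce $\wh\tau$, the estimator $\wh\tau^{(s)}$ is consistent and asymptotically normal, and $v$ is at most the asymptotic variance $\Sigma_{11}$ of $\wt\tau$.
\end{Cor}

\begin{proof}
Apply Theorem~\ref{thm:main}. Since $\lambda^\dagger\in\{0,\lambda^*\}$, \eqref{eq:quad} gives $v=\Sigma_{11}-(s\lambda^\dagger)^2$.
\end{proof}

\begin{Rem}
The choice of variance estimator is immaterial. \citet{Shan2026} describe the damping factor through the finite-sample variance $V_N=\var(D)=O(N^{-1})$ and an estimator with $\wh V/V_N\convp1$. For any such $\wh V$, replace $\wh s^{\,2}$ by $N\wh V$ in the damping factor and $s^2$ by $NV_N$ in $d_N$. The proofs are unchanged, since $NV_N$ is bounded and is eventually bounded away from zero. The latter holds by Assumption~\ref{ass:main}(i) and the lower semicontinuity of the variance under convergence in distribution.
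\end{Rem}

\section{Conclusions}

\paragraph{Related work.}
The estimator \eqref{eq:est} and the statements of Theorem~\ref{thm:main} and Corollary~\ref{cor:dom} are due to \citet{Shan2026}. Combining estimators with estimated variance-optimal weights is classical; see \citet{Lavancier2016}. Closest among earlier methods is that of \citet{ChengCai2021}, who discount the estimated bias by a power of the sample size, so that their weight tends to the optimal one in the absence of bias and to zero otherwise. Other ways to combine unbiased and possibly biased estimators are studied by \citet{Oberst2022}, \citet{Rosenman2023} and \citet{Yang2023}, and from a minimax viewpoint by \citet{Chen2021} and \citet{YaoYin2026}.

The estimator is also a smooth relative of Hodges' estimator, and the nonuniform behavior of such procedures is well known \citep{LeebPotscher2008}. The idea behind Lemma~\ref{lem:ratio}, that sampling noise is negligible on the scale of a consistently tuned threshold, appears in the moving-parameter analyses of \citet{PotscherLeeb2009} and \citet{PotscherSchneider2009}.

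\paragraph{Position of this work in the literature.}
The use of Slutsky's theorem and the variance identity \eqref{eq:quad} are standard and are shared with the earlier argument. Our contribution is Lemma~\ref{lem:ratio} and its proof by a norm inequality, which takes the place of all the regime-specific stochastic estimates. The distinction between $b=0$ and $b\ne0$ is part of the theorem's statement and cannot disappear altogether, but it now enters only through the limit of an explicit sequence of numbers.

\appendix

\section{Local Misspecification and the Exact Range of Valid Inference}\label{app:local}

Let the data distribution vary with $N$, and let Assumption~\ref{ass:main} hold with $\tau^*=\tau+b_N$ for an arbitrary real sequence $b_N$. The proof of Lemma~\ref{lem:ratio} never used that $b$ is fixed, so the lemma holds with $b_N$ in place of $b$. Write
\[
h_N=\sqrt N b_N,\qquad
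B_N=\lambda^*h_Nd_N=\frac{\lambda^*h_N}{1+N^{-\gamma}(h_N/s)^4},\qquad
Z_N=\frac{\sqrt N(\wh\tau^{(s)}-\tau)}{\sqrt{\wh v}}.
\]

\begin{Pro}\label{prop:drift}
Suppose in addition that $\bSigma$ is positive definite and $\lambda^*\neq0$. Then $Z_N\convd\calN(0,1)$ if and only if $B_N\to0$. If $|B_N|\to\infty$, then $|Z_N|\convp\infty$.
\end{Pro}

\begin{proof}
Every subsequence has a further subsequence along which $d_N\to d\in[0,1]$ and $B_N\to B\in[-\infty,\infty]$. Along it, Lemma~\ref{lem:ratio} gives $\wh\lambda_N\convp\lambda^*d$, so $\wh v\convp v_d:=\bc(\lambda^*d)\trans\bSigma\,\bc(\lambda^*d)>0$. The first term on the right of \eqref{eq:id} tends in distribution to $\calN(0,v_d)$, and the second is $\{1+o_p(1)\}B_N$. Hence $Z_N\convd\calN(B/\sqrt{v_d},1)$ if $B$ is finite, and $|Z_N|\convp\infty$ otherwise. Both claims follow.
\end{proof}

If $h_N\to h\in\mathbb R$, then $d=1$ and $B=\lambda^*h$, which recovers the local limit in Appendix~A of \citet{Shan2026}. In general, for $h_N\neq0$,
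\[
\frac{|\lambda^*|}{|B_N|}=\frac1{|h_N|}+\frac{|h_N|^3}{s^4N^\gamma}.
\]
Thus, when $|h_N|$ is bounded away from zero, the standard normal limit holds exactly when $|b_N|/N^{\gamma/3-1/2}\to\infty$.

\citet{Shan2026} describe the estimator as protecting against biases above the smaller order $N^{\gamma/4-1/2}$. That is the threshold for the weight to vanish, and it does not suffice for inference. With their choice $\gamma=1/3$ and $b_N=N^{-2/5}$, we have $d_N\to0$ but $B_N\sim\lambda^*s^4N^{1/30}$, so the coverage of the Wald interval tends to zero. Theorem~\ref{thm:main}, in which the bias is fixed, is unaffected.

\section{Expansion of the Augmented Estimator}\label{app:aug}

This appendix is not used above. It shows how the normal limit in Assumption~\ref{ass:main} arises, and recovers the conclusions of Theorems~1 and~2 of \citet{Shan2026} under explicit regularity conditions. The calculation is the standard one for two-step estimators \citep{NeweyMcFadden1994}, and we claim no novelty for it.

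Let the observations $(R,T,\X,Y)$ be i.i.d., with covariates $\X$, outcome $Y=Y_T$, $T=0$ when $R=0$, and $\kappa=\pr(R=1)\in(0,1)$. Assume $T\ind(\X,Y_0,Y_1)\mid R=1$ and $\pi=\pr(T=1\mid R=1)\in(0,1)$. Let $k(\x;\ba)$, $\rho(\x,y;\bb)$ and $\mu(\x;\bth)$ be continuously differentiable working models for $\pr(R=1\mid\x)$, $\pr(R=1\mid\x,y,T=0)$ and $\E(Y_t\mid\x,R=1)$, the first two with values in $[0,1]$. For $\bet=(\ba,\bb,\bth,p)$, put
\begin{gather*}
A_1=\frac{RT}{p},\qquad A_0=\frac{(1-T)\rho(\X,Y;\bb)}{1-p},\\
m(\nu,\bet)=A_t\{Y-\mu(\X;\bth)\}+k(\X;\ba)\{\mu(\X;\bth)-\nu\}.
\end{gather*}
Suppose $\wh\bet-\bet^*=O_p(N^{-1/2})$, where $p^*=\pi$. With $\PN$ the sample average, the augmented estimator solves $\PN m(\wh\tau,\wh\bet)=0$. Define $\tau^*$ by $\E\,m(\tau^*,\bet^*)=0$.

We assume that $K=\E\,k(\X;\ba^*)>0$, that $m(\tau^*,\bet^*)$ is square integrable, and that $\partial_{\bet}m(\tau^*,\bet)$ has an integrable envelope near $\bet^*$. We also assume that $Y_t$, $\mu(\X;\bth^*)$ and $\partial_{\bth}\mu(\X;\bth^*)$ are integrable in the trial population. Let $G=\E\,\partial_{\bet}m(\tau^*,\bet^*)$, a row vector.

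\begin{Pro}\label{prop:aug}
Under these conditions,
\begin{equation}\label{eq:lin}
\sqrt N(\wh\tau-\tau^*)=K^{-1}\left\{\sqrt N\,\PN m(\tau^*,\bet^*)+G\sqrt N(\wh\bet-\bet^*)\right\}+o_p(1).
\end{equation}
If $k$ is correct at $\bet^*$, and so is $\rho$ when $t=0$, then $K=\kappa$, $\tau^*=\tau$, and the $\bth$-block of $G$ is zero. If $\mu$ is also correct, the $p$-block is zero as well.
\end{Pro}

\begin{proof}
Since $m$ is linear in $\nu$, we have $\wh\tau-\tau^*=\PN m(\tau^*,\wh\bet)/\PN k(\X;\wh\ba)$. If a random function $f(\bet)$ is continuous with an integrable envelope near $\bet^*$, then $\E\sup_{|\bet-\bet^*|\le\epsilon}|f(\bet)-f(\bet^*)|\to0$ as $\epsilon\to0$, by dominated convergence. Markov's inequality and the law of large numbers then give $\PN f(\bar\bet)\convp\E f(\bet^*)$ whenever $\bar\bet\convp\bet^*$. Apply this to the denominator, and to the gradient in a mean value expansion of the numerator, to obtain \eqref{eq:lin}.

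When the shift models are correct, iterated expectation and randomization give, at $\bet^*$,
\[
\E\{k(\X;\ba^*)g(\X)\}=\E\{Rg(\X)\},\qquad
\E\{A_tg(\X,Y)\}=\E\{Rg(\X,Y_t)\}
\]
for functions $g$ integrable in the trial population. Hence $K=\kappa$ and $\E\,m(\nu,\bet^*)=\kappa(\tau-\nu)$, so $\tau^*=\tau$. The $\bth$-block of $G$ is $\E\{(k-A_t)\partial_{\bth}\mu\}={\bf 0}$. The $p$-block is a multiple of $\E[R\{Y_t-\mu(\X;\bth^*)\}]$, which vanishes when $\mu$ is correct.
\end{proof}

When all models are correct, $m(\tau,\bet^*)/\kappa$ is the function $\psi_t$ of \citet{Shan2026}. The $\ba$-block of $G/\kappa$ is their $\Gamma_t$, and the $\bb$-block is their $\Gamma_\rho$ for $t=0$ and zero for $t=1$. So \eqref{eq:lin} is the representation in their Theorem~2. For arbitrary working models, suppose $\wt\tau$ and $\wh\bet$ are asymptotically linear with square-integrable influence functions, possibly using an independent validation sample of size proportional to $N$. Then \eqref{eq:lin} and the central limit theorem give the normal limit of $\W_N$. With correct shift models, this includes the consistency and asymptotic normality in their Theorem~1.

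\end{document}
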